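\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\nx}{N_{\rm I}}
\newcommand{\nw}{N_{\rm W}}
\newcommand{\MDL}{\operatorname{MDL}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short consistency proof for change point detection and segmentation of Poisson image series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A series of photon-count images can be described by the times at which the emission changes and, between those times, by regions of constant intensity. Xu et al.\ (2021) estimate both with a minimum description length (MDL) criterion. Their main theorem, which rests on the general theory of Davis and Yau (2013), states that the estimates converge almost surely. This paper gives a short, self-contained proof of that theorem. The only probabilistic step is a bound on the partial sums of the noise. The rest consists of one elementary inequality used twice, first to compare the fitted model with the true model, and then to compare it with the true images placed between fitted change points. No uniform law of large numbers, expansion of the likelihood, compactness assumption or sharp preliminary rate is needed. The rate of convergence of the intensities follows from the same calculation.
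\end{abstract}

\section{Introduction}

High-energy sources often brighten, fade or change shape during an observation. To analyze such data one must decide how many changes occurred, when they occurred, and which pixels behave alike between them. \citet{xu2021} make these decisions together by minimizing an MDL criterion. Their Theorem~3 asserts that the procedure is strongly consistent. Our goal is to prove this theorem by as direct an argument as possible.

Penalized estimation of the number of change points has a long history. For example, \citet{yao1988} proved that the Schwarz criterion is consistent in probability for Gaussian means, and \citet{lavielle2000} and \citet{kuhn2001} treated more general noise through its partial sums. For least squares with a penalty of order $\log\log n$, where $n$ is the sample size, \citet{ding2016} showed that the estimated number almost surely ends up between the true number and twice that number. They obtained exact recovery for sub-Gaussian data when the penalty is a large multiple of $\log n$. More recently, \citet{do2026} studied changes in velocity using Hellinger bounds and a penalty of order $(\log n)^\gamma$ with $\gamma>1$. In the present problem the penalty cannot be enlarged to suit the proof: an extra region may cost only $\frac12\log n$.

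The closest work is that of \citet{davis2013}, who proved strong consistency of the MDL procedure of \citet{davis2006} for general piecewise stationary series. \citet{sheng2023} obtained results of the same form for count autoregressions. The argument of \citet{xu2021} adapts that of Davis and Yau. It passes through uniform laws of large numbers for the likelihood and its first two derivatives, consistency with a known number of change points, an $o(\sqrt n)$ bound on the location errors, and an iterated logarithm rate for the fitted intensities. For the last three of these steps, and for the main theorem itself, the reader is referred to \citet{davis2013}.

Here we show that a crude $O(\sqrt{n\log\log n})$ bound on the location errors is enough. Moving the true change points by that amount alters the partial sums of the mean by no more than the order of the noise. We may therefore move them onto fitted change points and treat the result as the truth. This step, which we have not seen used for this purpose, removes the need for the intermediate results above. The other ingredients are familiar. Locating the true change points first and then discarding the surplus ones is the plan of \citet{davis2013}. Setting a $\log\log n$ likelihood gain against the penalty goes back to \citet{hannan1979}. Bounding a log-likelihood ratio through square roots is a standard device in proofs of Hellinger consistency \citep[e.g.,][]{vandegeer1993}.

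\section{Methodology}

We work in the setting of Appendix~A of \citet{xu2021}. The numbers of pixels and energy bands are fixed, the time bins have unit length, and their number $n$ (there written $N_{\rm T}$) tends to infinity. An \emph{image} is a vector with one nonnegative entry for each pixel $i$ and band $w$. Square roots of images are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\smallskip
\begin{tabular}{cl}
\hline\hline
Symbol & Meaning\\
\hline
$\nx,\ \nw,\ n$ & numbers of pixels, energy bands and time bins\\
$Y_t=(y_{i,t,w})$ & image of counts at time $t$\\
$\lambda_t=(\lambda_{i,t,w})$ & image of intensities that a model assigns to time $t$\\
$K,\ \tau_k$ & number and locations of the change points\\
$m^{(k)}$ & number of regions in interval $k$\\
$a_h^{(k)},\ b_h^{(k)}$ & area and perimeter of region $h$ in interval $k$\\
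$\theta_k$ & true image of intensities in interval $k$\\
$L=\lfloor\epsilon n\rfloor$ & lower bound on the length of every interval of a model\\
$r_n=\sqrt{n\log\log n}$ & size of the accumulated noise\\
\hline
\end{tabular}
\end{table}

\subsection{Modeling the Image Series}\label{sec:model}

The pixels are the vertices of a fixed graph, usually a rectangular grid. A \emph{segmentation} $R$ is a partition of the pixels into connected regions; the labeling of the regions is immaterial. A pair $\psi=(R,\mu)$ gives each region $h$ an intensity $\mu_{h,w}\ge0$ in each band, and so determines an image. Let $\mathcal M$ be the class of allowed pairs. The intensities may be unrestricted or confined to compact sets.

Fix $\epsilon>0$. A \emph{model} $M=(K,\bm\nu,\bm\psi)$ consists of pairs $\psi_1,\dots,\psi_{K+1}\in\mathcal M$ and numbers
\begin{equation}\label{eq:spacing}
0=\nu_0<\nu_1<\dots<\nu_{K+1}=1,\qquad \nu_k-\nu_{k-1}>\epsilon .
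\end{equation}
With $\tau_k=\lfloor n\nu_k\rfloor$, its intensity $\lambda_t$ is the image of $\psi_k$ for $t\in(\tau_{k-1},\tau_k]$. By \eqref{eq:spacing}, a model has fewer than $1/\epsilon$ intervals, each containing at least $L=\lfloor\epsilon n\rfloor$ time bins.

The true model $M^o=(K^o,\bm\nu^o,\bm\psi^o)$ is a model of this kind that does not depend on $n$. Write $\theta_k$ for the image of $\psi^o_k$. For each $k$, let $X^{(k)}_1,X^{(k)}_2,\dots$ be independent images of Poisson counts with mean $\theta_k$. The observations are
\begin{equation}\label{eq:data}
Y_t=X^{(k)}_{t-\tau^o_{k-1}},\qquad t\in(\tau^o_{k-1},\tau^o_k].
\end{equation}

We have made explicit two conventions that \citet{xu2021} use implicitly: regions are connected, and the same sequences $X^{(k)}$ serve for every $n$. Appendix~\ref{app:conventions} shows that their theorem would be false if either were simply dropped.

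\subsection{Model Selection by MDL}

The criterion is $\MDL(M)=P(M)-\ell(\lambda)$, where
\begin{align}
\ell(\lambda)&=\sum_{i,t,w}\bigl(y_{i,t,w}\log\lambda_{i,t,w}-\lambda_{i,t,w}\bigr),\\
P(M)&=K\log n+\sum_{k=1}^{K+1}\sum_{h=1}^{m^{(k)}}
\Bigl[\log\nx+\frac{\log3}{2}\,b_h^{(k)}
+\frac{\nw}{2}\log\bigl((\tau_k-\tau_{k-1}+1)\,a_h^{(k)}\bigr)\Bigr],
\end{align}
and $0\log0=0$. The estimate $\hat M=(\hat K,\hat{\bm\nu},\hat{\bm\psi})$ is any minimizer over all models, and $\hat\lambda$ is its intensity.

There are finitely many segmentations, and all interval lengths lie between $L$ and $n$. Hence, uniformly over models,
\begin{equation}\label{eq:penalty}
P(M)=D(M)\log n+O(1),\qquad D(M)=K+\frac{\nw}{2}\sum_{k=1}^{K+1}m^{(k)},
\end{equation}
and $D$ is bounded. Nothing else about the penalty will be used.

\subsection{Statistical Consistency}

Suppose that the true intensities are positive, that neighboring true regions differ, and that consecutive true images differ. We show in Appendix~\ref{app:proof} that, with probability one, $\hat M$ has the true number of change points and the true segmentations for all large $n$, and that its normalized change points and its intensities converge to the true values.

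The argument compares $\hat M$ with two competitors. Consider a stretch of $s$ time bins on which both $\hat M$ and the competitor are constant, with square-root intensities a distance $x$ apart. The fitted model gains at most $O(r_n)\,x-sx^2$ in log-likelihood there. When the competitor is $M^o$, a stretch between a true and a fitted change point can be very short, and the gain is only bounded by $O(r_n)$. This locates the change points, but it is far larger than the penalty. The second competitor has the true images and uses only fitted change points. Every stretch is then a whole fitted interval, so $s\ge L$ and the gain is $O(r_n^2/L)=O(\log\log n)$. That is too little to pay for an extra region or an extra change point.

\section{Summary}

We have derived the strong consistency theorem of \citet{xu2021} from Doob's maximal inequality, the Borel--Cantelli lemma and the inequality $\log x\le x-1$. A single bound, \eqref{eq:key} below, excludes missing regions, surplus regions and surplus change points, and gives the rate of convergence of the intensities. A short addition in Appendix~\ref{app:rate} improves their $o(\sqrt n)$ bound on the location errors to $O(\log n)$.

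Like the original theorem, the result concerns the global minimizer of the criterion and makes no claim about the greedy search used in practice. The proof relies on the log-likelihood being linear in the counts, so it does not replace the theory of \citet{davis2013} for general time series models.

\appendix
\numberwithin{equation}{section}

\section{Proof of Statistical Consistency}\label{app:proof}

We make the three assumptions of \citet{xu2021}. The second is slightly weaker than theirs, which requires a difference in every band.

\begin{assumption}\label{as:pos}
The smallest entry $C_d$ of the true images $\theta_1,\dots,\theta_{K^o+1}$ is positive.
\end{assumption}

\begin{assumption}\label{as:space}
In each true interval, any two neighboring true regions have different intensities in at least one band.
\end{assumption}

\begin{assumption}\label{as:time}
$\theta_k\ne\theta_{k+1}$ for $k=1,\dots,K^o$.
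\end{assumption}

Throughout, $J$ denotes a set of consecutive time bins in $\{1,\dots,n\}$, and $n$ is large. Constants in $O(\cdot)$ may depend on the fixed quantities of Section~\ref{sec:model} and on the realization of the data, but not on $n$ or $J$. We begin with the classical upper bound of iterated logarithm order, and include its proof.

\begin{lemma}\label{lem:noise}
Almost surely,
\begin{equation}\label{eq:noise}
\max_J\Bigl\|\sum_{t\in J}(Y_t-\lambda^o_t)\Bigr\|=O(r_n).
\end{equation}
\end{lemma}

\begin{proof}
Fix one entry of one sequence $X^{(k)}$. Let $\mu$ be its mean and $S_s$ the centered sum of its first $s$ terms. For $|x|\le1$ we have $Ee^{xS_q}=e^{q\mu(e^x-1-x)}\le e^{q\mu x^2}$. Doob's inequality states that $\Pr(\max_{s\le q}Z_s\ge c)\le EZ_q/c$ for a nonnegative submartingale $Z$ and $c>0$. Applied to $Z_s=e^{xS_s}$ with $x=\pm\sqrt{z/q}$, it gives
\begin{equation}\label{eq:doob}
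\Pr\Bigl(\max_{s\le q}|S_s|\ge(\mu+1)\sqrt{qz}\Bigr)\le2e^{-z},\qquad 0<z\le q .
\end{equation}
For $q=2^j$ and $z=2\log j$, $j\ge2$, these bounds are summable. By the Borel--Cantelli lemma, $\max_{s\le n}|S_s|=O(r_n)$ almost surely. By \eqref{eq:data}, each entry of the sum in \eqref{eq:noise} is a sum of at most $K^o+1$ differences of such partial sums.
\end{proof}

From now on we fix a realization for which \eqref{eq:noise} holds. The remaining arguments are deterministic.

\begin{lemma}\label{lem:compare}
Suppose that $\hat\lambda_t=\eta$ and $\lambda_t=\theta_k$ for all $t\in J$, and put $u=\sqrt\eta-\sqrt{\theta_k}$. Then the terms of $\ell(\hat\lambda)-\ell(\lambda)$ with $t\in J$ add up to at most
\begin{equation}
\frac{2}{\sqrt{C_d}}\,\Bigl\|\sum_{t\in J}(Y_t-\lambda_t)\Bigr\|\,\|u\|-|J|\,\|u\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For numbers $\alpha>0$ and $\beta,y\ge0$, the inequality $\log(\beta/\alpha)\le2(\sqrt{\beta/\alpha}-1)$ gives
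\[
y\log\frac\beta\alpha-\beta+\alpha\le\frac{2(y-\alpha)}{\sqrt\alpha}\bigl(\sqrt\beta-\sqrt\alpha\bigr)-\bigl(\sqrt\beta-\sqrt\alpha\bigr)^2 .
\]
Sum over $t\in J$ and over the entries of the image, and use the Cauchy--Schwarz inequality.
\end{proof}

The first comparison is with the true model.

\begin{lemma}\label{lem:locate}
Every true change point is within $O(r_n)$ of a fitted change point.
\end{lemma}

\begin{proof}
Put $u_t=\sqrt{\hat\lambda_t}-\sqrt{\lambda^o_t}$, $H=\sum_t\|u_t\|^2$ and $U=\max_t\|u_t\|$. The true and fitted change points together cut the time axis into at most $2/\epsilon$ pieces. Apply Lemma~\ref{lem:compare} and \eqref{eq:noise} on each piece. Since $\MDL(\hat M)\le\MDL(M^o)$, we get from \eqref{eq:penalty} that
\begin{equation}\label{eq:first}
-O(\log n)\le\ell(\hat\lambda)-\ell(\lambda^o)\le O(r_n)\,U-H .
\end{equation}
Every fitted interval contains a time with $\|u_t\|^2\le H/L$. Within that interval $u_t$ varies by $O(1)$, because only $\lambda^o_t$ changes. Thus $U\le O(1)+\sqrt{H/L}\le O(1)+H/L$. Substituting in \eqref{eq:first} and using $r_n/L\to0$, we obtain
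\begin{equation}\label{eq:HU}
H=O(r_n),\qquad U=O(1).
\end{equation}

Fix a true change point $\tau^o_k$, and let $s$ be the minimum of $L$ and the distances from $\tau^o_k$ to the fitted change points. On $(\tau^o_k-s,\tau^o_k+s]$ the fitted intensity is a single image $\eta$, while the true intensity is $\theta_k$ on the first half and $\theta_{k+1}$ on the second. Therefore
\begin{equation}\label{eq:window}
H\ge s\bigl\|\sqrt\eta-\sqrt{\theta_k}\bigr\|^2+s\bigl\|\sqrt\eta-\sqrt{\theta_{k+1}}\bigr\|^2
\ge\frac s2\bigl\|\sqrt{\theta_k}-\sqrt{\theta_{k+1}}\bigr\|^2 .
\end{equation}
By Assumption~\ref{as:time}, $s=O(r_n)$. In particular $s<L$, so $s$ is the distance to a fitted change point.
\end{proof}

The second comparison yields the main result, which contains Theorem~3 of \citet{xu2021}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:pos}--\ref{as:time},
\begin{equation}
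\hat K\xrightarrow{a.s.}K^o,\qquad
\hat{\bm\nu}\xrightarrow{a.s.}\bm\nu^o,\qquad
\hat{\bm\psi}\xrightarrow{a.s.}\bm\psi^o .
\end{equation}
More precisely, almost surely, $\hat K=K^o$ and all fitted segmentations equal the true ones for large $n$, and the errors in $\hat{\bm\nu}$ and in the intensities of $\hat{\bm\psi}$ are $O(\sqrt{\log\log n/n})$.
\end{theorem}

\begin{proof}
For each true change point, keep a nearest fitted change point, and delete all the other fitted ones. By Lemma~\ref{lem:locate}, the $K^o$ points kept are distinct and in the same order as the true ones. Let $\tilde M$ have these change points and the true parameters $\bm\psi^o$. Deleting points preserves \eqref{eq:spacing}, so $\tilde M$ is a model, and $D(\tilde M)=D(M^o)$. Its intensity $\tilde\lambda_t$ differs from $\lambda^o_t$ at only $O(r_n)$ times, each time by a bounded amount. Hence \eqref{eq:noise} carries over:
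\begin{equation}\label{eq:moved}
\max_J\Bigl\|\sum_{t\in J}(Y_t-\tilde\lambda_t)\Bigr\|=O(r_n).
\end{equation}

Each fitted interval $J$ lies inside one interval of $\tilde M$, whose index we call $k(J)$. Let $\eta_J$ be the fitted image on $J$ and put $v_J=\sqrt{\eta_J}-\sqrt{\theta_{k(J)}}$. By Lemma~\ref{lem:compare}, \eqref{eq:moved} and $|J|\ge L$, the contribution of $J$ to $\ell(\hat\lambda)-\ell(\tilde\lambda)$ is at most
\[
O(r_n)\|v_J\|-L\|v_J\|^2\le O(r_n^2/L)-\frac L2\|v_J\|^2 .
\]
Sum over the fitted intervals, and use $\MDL(\hat M)\le\MDL(\tilde M)$ and \eqref{eq:penalty}. This gives
\begin{equation}\label{eq:key}
\bigl(D(\hat M)-D(M^o)\bigr)\log n+\frac L2\sum_J\|v_J\|^2\le O(\log\log n).
\end{equation}

As $D$ is bounded, \eqref{eq:key} implies $\max_J\|v_J\|\to0$. By Assumption~\ref{as:space}, two neighboring pixels in different regions of $\psi^o_{k(J)}$ then have different values in $\eta_J$, and so belong to different fitted regions. Fitted regions are connected, so each lies within one true region. In other words, the fitted segmentation on $J$ refines that of $\psi^o_{k(J)}$.

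Every index $1,\dots,K^o+1$ occurs as $k(J)$ for some $J$. It follows that $D(\hat M)\ge D(M^o)+\frac12$ if there is a surplus change point or a strict refinement. For large $n$ this contradicts \eqref{eq:key}. So $\hat K=K^o$ and the fitted segmentations are the true ones. The first term of \eqref{eq:key} now vanishes, leaving $\|v_J\|=O(\sqrt{\log\log n/n})$, and the same bound follows for $\|\eta_J-\theta_{k(J)}\|$. Finally, Lemma~\ref{lem:locate} gives $|\hat\nu_k-\nu^o_k|\le(|\hat\tau_k-\tau^o_k|+1)/n=O(r_n/n)$.
\end{proof}

\section{Further Remarks}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{A Sharper Rate for the Change Points}\label{app:rate}

Theorem~2 of \citet{xu2021}, one of their intermediate steps, bounds the location errors by $o(\sqrt n)$. The usual union bound over intervals gives the logarithmic order known for sub-Gaussian data \citep[e.g.,][]{ding2016}.

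\begin{corollary}
Under Assumptions~\ref{as:pos}--\ref{as:time}, almost surely $|\hat\tau_k-\tau^o_k|=O(\log n)$ for $k=1,\dots,K^o$.
\end{corollary}

\begin{proof}
Among the first $n$ terms of $X^{(k)}$ there are at most $n^2$ blocks of consecutive terms. For a block of length $s$, apply \eqref{eq:doob} to the sums starting at its first term, with $z=4\log n$ and $q=s+\lceil z\rceil$. The failure probabilities add up to $O(n^{-2})$. So almost surely, for all $J$ contained in a true interval,
\[
\Bigl\|\sum_{t\in J}(Y_t-\lambda^o_t)\Bigr\|=O\bigl(\sqrt{|J|\log n}+\log n\bigr).
\]
Return to the pieces $J$ in the proof of Lemma~\ref{lem:locate}, on each of which $u_t$ has a constant value $u$. Since $U=O(1)$ by \eqref{eq:HU}, Lemma~\ref{lem:compare} bounds the contribution of such a piece by
\[
O\bigl(\sqrt{|J|\log n}\bigr)\|u\|+O(\log n)-|J|\,\|u\|^2\le O(\log n)-\tfrac12|J|\,\|u\|^2 .
\]
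The left inequality in \eqref{eq:first} now gives $H=O(\log n)$, and the claim follows from \eqref{eq:window} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Two Conventions}\label{app:conventions}

{\em Connected regions:} Take three pixels in a row with intensities $1,2,1$. If disconnected regions were allowed, the segmentation into single pixels and the one joining the outer pixels would both satisfy the assumptions and would generate the same data. No estimate can converge to both. Arbitrary regions can nevertheless be covered by Theorem~\ref{thm:main} by declaring all pairs of pixels to be neighbors. Assumption~\ref{as:space} then asks that any two true regions in an interval differ.

{\em The same sequences for every $n$:} Take two neighboring pixels, one band, true intensity $1$ everywhere, and unrestricted fitted intensities. Suppose that a new independent data set is drawn for each $n$, and let $A$ and $B$ be the total counts in the two pixels. Splitting the image adds $\frac12\log n+O(1)$ to the penalty. It raises the maximized log-likelihood by
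\[
A\log\frac{2A}{A+B}+B\log\frac{2B}{A+B}\ge\frac{(A-B)^2}{2(A+B)},
\]
by Pinsker's inequality. Cram\'er's theorem \citep[Section~XVI.7]{feller1971} states that a standardized sum of $n$ i.i.d.\ variables with a finite moment generating function has tail probability asymptotic to the normal one at levels $o(n^{1/6})$. Thus $\Pr(A-B>\sqrt{3n\log n})=n^{-3/4+o(1)}$, which is not summable, whereas $\Pr(A+B>5n/2)$ is exponentially small. By the two Borel--Cantelli lemmas, the gain almost surely exceeds $\frac35\log n$ infinitely often, and the true structure is rejected infinitely often. Convergence in probability depends only on the law of the data at each $n$, so it follows from Theorem~\ref{thm:main} however the data sets for different $n$ are related.

\end{document}
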